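# A Minimax Dichotomy for the Weights in Multi-transport Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-transport distributional regression, a response distribution is a noisy weighted Fréchet mean of transported predictor distributions, and the weights are read as the contributions of the predictors. We ask how accurately a weight can be estimated when the transport maps are unknown. For independent predictors, the answer depends on the norm $\rho$ of an operator that averages the action of the predictor on square-root densities. If $\rho<1$, the minimax squared error is of order $1/n$, without smoothness of the maps and without dependence on the number of predictors, and we identify its exact asymptotic constant. If $\rho=1$, it equals $1/4$ at every sample size, so no estimator improves on the guess $1/2$. The second case corresponds to amenability of the action. It includes all predictors with regular tails, although an arbitrarily small random perturbation moves any design into the first case. For standard designs, we then determine the minimax rate under general tail constraints on the maps. An explicit telescoping estimator attains this rate. It also gives confidence intervals that are valid in finite samples over the entire model and have root-$n$ length under a logarithmic moment condition.

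## 1 Introduction

Many studies record a whole probability distribution for each unit, such as the ages at death in a country (Petersen et al., 2022). Regression between such objects has been developed through tangent spaces (Chen et al., 2023) and through optimal transport maps (Ghodrati and Panaretos, 2022a). When there are several predictors, one also wants to know how much each of them matters.

The multi-transport model of Chen et al. (2026) is designed for this purpose. Each predictor is deformed by an unknown monotone map, and the results are combined in a Wasserstein Fréchet mean with unknown weights. Those authors prove identifiability for independent predictors and an $n^{-1/3}$ rate in a predictive semi-norm. They interpret the fitted weights in a mortality study, but leave the theory of componentwise estimation aside.

Existing results do not say how far such weights can be trusted. The lower bound of Ghodrati and Panaretos (2022b) concerns a single map and no weights. Rates for barycentric weights are known when no maps have to be learned (Werenski et al., 2022; Androulakis et al., 2025). For other models with several predictors, Kim and Zhu (2026) establish consistency, and Nguyen et al. (2026) establish posterior consistency with parametric maps. To our knowledge, neither a minimax rate nor a confidence interval is available for the weights when the maps are nonparametric.

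We address this gap for fully observed distributions and independent predictors. There are three main results.

1. *A dichotomy.* The minimax risk for a weight is either asymptotic to $\sigma^2/n$ or identically $1/4$. A spectral gap of the design decides which case occurs.
2. *Sharp rates without a gap.* Familiar designs have no gap, including the Beta designs simulated by Chen et al. (2026). For these designs we determine the rate in terms of the behavior of the maps near the endpoints.
3. *Valid inference.* We construct confidence intervals that require no knowledge of the design, the noise or the regularity of the maps.

On the theoretical side, we show that estimating a weight is exactly as hard as estimating the proportion in a certain mixture. This step exchanges quantile and distribution functions, as in von Renesse and Sturm (2009). Linear functionals of mixtures are governed by a modulus of continuity (Donoho and Liu, 1991; Polyanskiy and Wu, 2019), and we borrow the duality argument of the latter paper. That theory allows a continuum of rates. Here a positivity property of push-forwards excludes all the intermediate ones. The relation between spectral gaps and amenability is classical (Kesten, 1959; Greenleaf, 1969).

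On the computational side, our estimator needs no optimization. It follows a chain of transport maps between observed predictors and adds differences of response quantiles. Such chains were used for identification in instrumental variable models by D'Haultfœuille and Février (2015) and Torgovitsky (2015). We show that averaging them gives a rate-optimal estimator.

Section 2 introduces the operator, and Section 3 gives the mixture representation and the estimator. Section 4 states the main theorems. Sections 5 and 6 cover computation and examples. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Optimal Transport

All predictors and responses are distributions on $[0,1]$ with almost everywhere positive densities. Let $\mathcal T$ be the set of absolutely continuous increasing bijections of $[0,1]$ whose derivative is positive almost everywhere. This set is convex and is a group under composition. It contains the distribution function $F_\mu$ and the quantile function $F_\mu^{-1}$ of each such distribution $\mu$, and it consists exactly of the optimal transport maps $F_\nu^{-1}\circ F_\mu$. A weighted Wasserstein Fréchet mean is obtained by averaging quantile functions.

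### 2.2 The Averaged Transport Operator

Let $F$ be a random distribution function in $\mathcal T$ and let $Q=F^{-1}$. For an integrable function $w$, put
$$Lw=(w\circ Q)\,Q'.$$
If $w$ is a density, then $Lw$ is the density of its push-forward by $F$. The corresponding action on square-root densities is unitary on $L^2(0,1)$. We define its average and the norm of this average by
$$\mathcal K\phi=\mathbb E\big\{(\phi\circ Q)\sqrt{Q'}\big\},\qquad \rho=\|\mathcal K\|\le 1 .$$
Since $\mathcal K$ preserves positivity,
$$\rho=\sup_{w_0,w_1}\ \mathbb E\int\sqrt{w_0\,Lw_1}, \tag{1}$$
where $w_0,w_1$ range over nonrandom probability densities. Hence $\rho=1$ if and only if $\mathbb E\|Lw_1-w_0\|_1$ can be made arbitrarily small. This is the almost-invariance condition that defines an amenable action in the sense of Greenleaf (1969).

### 2.3 Notation

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants in Assumption 2 below, and $a\asymp b$ if both inequalities hold. For an increasing function $Y$ and a set $D$, we write $Y(D)=\int_D dY$. In integrands, $0/0=0$. The $k$-fold iterates of $\log$ and $\exp$ are $\log_k$ and $\exp_k$.

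## 3 Methodology

Let $\boldsymbol\xi=(\xi_1,\dots,\xi_p)$ be the predictors, $\eta$ the response and $Y=F_\eta^{-1}$. We take the reference distribution $\xi_0$ to be uniform, which loses no generality. The model of Chen et al. (2026) is
$$Y=T_\varepsilon\circ\sum_{j=0}^p\alpha_jT_j\circ F_{\xi_j}^{-1},\qquad \mathbb E\{T_\varepsilon(y)\mid\boldsymbol\xi\}=y, \tag{2}$$
where $\alpha_j\ge0$, $\sum_j\alpha_j=1$ and $T_j,T_\varepsilon\in\mathcal T$. Put $\theta_j=\alpha_jT_j$. Because $\mathcal T$ is a group, (2) says precisely that $Y$ is a random element of $\mathcal T$ with conditional mean $\sum_j\theta_j\circ F_{\xi_j}^{-1}$.

We study $\alpha_1$. From now on, $F$, $Q$, $L$ and $\rho$ refer to $\xi_1$, and $F_i,Q_i,Y_i$ refer to the $i$th of $n$ independent units. The law of $\boldsymbol\xi$ is called the design. For a fixed design, define
$$R_n=\inf_{\hat\alpha}\ \sup\ \mathbb E(\hat\alpha-\alpha_1)^2,$$
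with the supremum over all weights, maps and noise laws allowed by (2). The constant estimator $1/2$ gives $R_n\le1/4$.

**Assumption 1 (Independence).** The predictor $\xi_1$ is independent of $(\xi_2,\dots,\xi_p)$.

This holds trivially when $p=1$. It is implied by the mutual independence under which Chen et al. (2026) prove identifiability. It gives
$$\mathbb E(Y\mid\xi_1)=\psi+\theta_1\circ Q,\qquad \psi=\sum_{j\ne1}\mathbb E\big(\theta_j\circ F_{\xi_j}^{-1}\big). \tag{3}$$

*Remark 1.* A prediction rate cannot by itself bound $R_n$. Let $T_0=T_1=T$ approach the indicator of $(0,1]$. The predictions under $\alpha_0=1$ and under $\alpha_1=1$ then differ by $\mathbb E\|T-T\circ Q\|_{L^2}^2\to0$, for every design.

### 3.1 Mixture Representation

Let $\mathcal M$ be the set of pairs $t=(t_0,t_1)$ of nonnegative functions with $\int(t_0+t_1)=1$. For any integrable pair, put
$$q_t=t_0+Lt_1,\qquad \ell(t)=\int t_1 .$$
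For $t\in\mathcal M$, let $P_t$ be the law of $(\xi_1,U)$ when $U$ has conditional density $q_t$. For $\mathcal N\subset\mathcal M$, let $\tilde R_n(\mathcal N)$ be the minimax squared error for $\ell(t)$, over $t\in\mathcal N$, based on $n$ draws from $P_t$.

**Proposition 1.** *Let $U=F_\eta(S)$, where $S$ is uniform on $[0,1]$ and independent of the data. Let $(C,W)$ be independent of $\boldsymbol\xi$, with $\mathbb P(C=j,W\le x)=\alpha_jT_j(x)$. Given $\boldsymbol\xi$, the variable $U$ has the law of $F_{\xi_C}(W)$. Under Assumption 1, $(\xi_1,U)\sim P_t$ with $t=(\psi',\theta_1')$, and*
$$R_n=\tilde R_n(\mathcal M)\quad\text{for every }n.$$

The weights are therefore mixing probabilities. In the worst case, one random evaluation of each response distribution function is as useful as the whole response. Also, $R_n$ depends neither on $p$ nor on the laws of the other predictors.

### 3.2 Estimation

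By (3), subtracting two responses at a common quantile level removes $\psi$ and leaves an increment of $\theta_1$. Since $\alpha_1=\theta_1(1)-\theta_1(0)$, we arrange for these increments to telescope.

Fix $K$ with $2K+1\le n$ and read unit indices modulo $n$. For each starting index $m$, build a *ladder* from $x_0^-=x_0^+=1/2$. At step $k=1,\dots,K$, put $i=m+2k-1$ and
$$u_k^\pm=F_i(x_{k-1}^\pm),\quad x_k^-=\min\{x_{k-1}^-,Q_{i+1}(u_k^-)\},\quad x_k^+=\max\{x_{k-1}^+,Q_{i+1}(u_k^+)\}. \tag{4}$$
Let $J_k^m=(x_k^-,x_k^+)$. Let $D_k^m$ consist of $[0,u_k^-]$ if the left end moved at step $k$, together with $[u_k^+,1]$ if the right end moved. Define
$$\hat\alpha=\frac1n\sum_{m=1}^n\sum_{k=1}^K\big\{Y_{m+2k-1}(D_k^m)-Y_{m+2k}(D_k^m)\big\}. \tag{5}$$

The part of $\theta_1$ that the ladders miss can be bounded from the data by
$$\hat\Delta=\frac1n\sum_{m=1}^nY_{m+2K+1}\big(\{u:Q_{m+2K+1}(u)\notin J_K^m\}\big).$$
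Let $Z_i$ be the sum of the terms of $n\hat\alpha$ that involve $Y_i$. Define $Z_i^+$ in the same way from $n(\hat\alpha+\hat\Delta)$. For $\delta\in(0,1)$, our confidence interval is
$$\mathcal I_n=\left[\hat\alpha-\frac{n^{-1}\sum_iZ_i^2+\log(2/\delta)}{\sqrt n},\ \ \hat\alpha+\hat\Delta+\frac{n^{-1}\sum_i(Z_i^+)^2+\log(2/\delta)}{\sqrt n}\right]. \tag{6}$$

## 4 Statistical Analysis

### 4.1 The Dichotomy

For $t\pm d\in\mathcal M$, the Fisher information at $t$ in the direction $d$ is $I(t,d)=\mathbb E\int q_d^2/q_t$. The worst-case Cramér–Rao bound is
$$\sigma^2=\sup\big\{\ell(d)^2/I(t,d):\ t\pm d\in\mathcal M,\ \ell(d)\ne0\big\}.$$

**Theorem 1 (Dichotomy).** *Suppose that Assumption 1 holds.*

*(a) If $\rho=1$, then $R_n=1/4$ for every $n$.*

*(b) If $\rho<1$, then $nR_n\to\sigma^2$, and for every $n$,*
$$\frac{\sigma^2}{24n+64\pi^2\sigma^2}\le R_n\le\frac{\sigma^2}{n},\qquad \frac1{4(1-\rho^2)}\le\sigma^2\le\frac1{4(1-\rho)^2}.$$

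*(c) If $\rho<r<1$, there is an unbiased estimator $\hat\theta_1$ of $\alpha_1T_1$ such that, throughout model (2),*
$$\mathbb E\|\hat\theta_1-\alpha_1T_1\|_\infty^2\le\frac1n\Big(\frac{1+r}{1-r}\Big)^2 .$$

Thus, if some estimator beats the guess $1/2$ in the worst case at a single sample size, then the whole function $\alpha_1T_1$ is uniformly root-$n$ estimable in the supremum norm.

*Remark 2.* The proof of (a) does not use independence. The dichotomy also extends to designs that dominate $c$ times the product of the laws of $\xi_1$ and $(\xi_2,\dots,\xi_p)$, for some $c>0$. Indeed, the estimator in (c) averages bounded terms that are unbiased under the product design. Multiplying each term by the density of the product design with respect to the true design, which is at most $1/c$, gives $R_n=O(1/n)$ when $\rho<1$.

We say that $F$ has a *regular tail* if, for some integers $k,l\ge0$, the function
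$$G_{k,l}(s)=\log_l\{1/F(1/\exp_k s)\}$$
is differentiable for large $s$ and $G_{k,l}'(s)$ converges to a positive finite limit. For $k=l=1$, this means that $xF'(x)/F(x)$ has such a limit at $0$. That case covers Beta distributions, their finite mixtures, and densities that are continuous and positive near $0$, endpoint included. Logit-normal distributions are covered by $k=l=2$.

**Theorem 2 (Designs without a gap).** *Each of the following conditions implies $\rho=1$.*

*(a) Almost surely $F$ has a regular tail, where $k$ and $l$ may be random.*

*(b) The predictor takes countably many values, and the transport maps between them generate an amenable group.*

### 4.2 Inference without a Gap

Let $J_k$ have the law of $J_k^m$, and let $X=Q(U)$ come from an independent unit. Put
$$N_K(x)=\sum_{k=0}^K\mathbb P(x\notin J_k)^{1/2},\qquad \nu_K^2=\mathbb E\,N_K(X)^2 .$$
The number $N_K(x)$ measures how many steps a ladder needs to cover $x$.

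**Theorem 3 (Finite-sample inference).** *Suppose that Assumption 1 holds and $n\ge36$. Let $K$ be the largest integer with $2K+1\le\sqrt n/2$. For all weights, maps and noise laws,*
$$\mathbb P(\alpha_1\in\mathcal I_n)\ge1-\delta,\qquad \mathbb E(\hat\alpha-\alpha_1)^2\le\frac{40\nu_K^2}n,\qquad \mathbb E|\mathcal I_n|\le\frac{14\nu_K^2+2\log(2/\delta)}{\sqrt n}.$$

To evaluate $\nu_K$, we use a coordinate in which the predictors are close to shifts.

**Assumption 2 (Approximate shifts).** There are constants $B\ge1$ and $\kappa\in(0,1)$, and an increasing $C^1$ diffeomorphism $\lambda:(0,1)\to\mathbb R$ with $\lambda(1/2)=0$, such that the maps $g_j=\lambda\circ F_{\xi_j}^{-1}\circ\lambda^{-1}$ satisfy the following.

- (i) Almost surely, $|g_j(s)-s|\le B$ for all $s$ and $j$.
- (ii) Almost surely, $|g_1'(s)-1|\le B/(1+|s|)$ for almost every $s$.
- (iii) If $\tilde g_1$ is an independent copy of $g_1$, then for every $s$ and both signs, $\mathbb P[\pm\{\tilde g_1\circ g_1^{-1}(s)-s\}\ge\kappa]\ge\kappa$.

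Recall that $W$ has distribution function $\sum_j\alpha_jT_j$. Let $H:[0,\infty)\to(0,1]$ be continuous, nonincreasing and equal to $1$ on $[0,4B]$. Define $R_n(H)$ like $R_n$, but restrict the parameters by
$$\mathbb P\{|\lambda(W)|>s\}\le H(s),\qquad s\ge0 .$$
This limits only the variation of the maps near the endpoints.

**Theorem 4 (Rates under tail constraints).** *Under Assumptions 1 and 2,*
$$\nu_K^2\lesssim1+\mathbb E\min\{|\lambda(W)|,K\}^2. \tag{7}$$
*Let $s_n$ solve $nH(s)=s^2$. For $n\ge n_0(B,\kappa)$, uniformly in $H$,*
$$R_n(H)\asymp\frac1n\int_0^{s_n}sH(s)\,ds.$$
*The estimator (5) attains this rate with $K=\lceil8\kappa^{-2}(s_n+\log n)\rceil$.*

If $H(s)$ is of order $s^{-\beta}$, the rate is $n^{-2\beta/(2+\beta)}$ for $0<\beta<2$, $n^{-1}\log n$ for $\beta=2$, and $n^{-1}$ for $\beta>2$.

*Remark 3.* By (7), the interval $\mathcal I_n$ has root-$n$ length whenever $\mathbb E\lambda(W)^2<\infty$. Its coverage does not depend on this condition. Functionals that cannot be estimated uniformly often admit only one-sided confidence bounds (Donoho, 1988). Both sides are available here because the responses themselves bound the variation that the ladders miss.

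*Remark 4.* The estimators in Theorem 1 use the design, and we do not know whether this can always be avoided. The estimator (5) and the interval (6) do not use it. The lower bounds use noise that depends on the predictors, as (2) permits. We do not treat distributions observed only through finite samples.

## 5 Implementation and Computation Details

The quantities in (5) and (6) are computed together.

1. Set $Z_1=\dots=Z_n=0$.
2. For each $m$, run (4). At step $k$, add $Y_i(D_k^m)$ to $Z_i$ and subtract $Y_{i+1}(D_k^m)$ from $Z_{i+1}$.
3. At the end of ladder $m$, put $i=m+2K+1$ and $\Delta_i=Y_i\{F_i(x_K^-)\}+1-Y_i\{F_i(x_K^+)\}$.
4. Return $\hat\alpha=n^{-1}\sum_iZ_i$, $\hat\Delta=n^{-1}\sum_i\Delta_i$ and $Z_i^+=Z_i+\Delta_i$.

This takes $O(nK)$ evaluations of distribution and quantile functions. No transport map $T_j$ is fitted, and the other predictors are not used.

## 6 Examples

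### 6.1 Beta Predictors and Positive Densities

**Proposition 2.** *Assumption 2 holds in each of the following cases.*

*(a) Each predictor is a Beta distribution whose two shape parameters are independent, nonconstant and confined to a compact subset of $(0,\infty)$. Here $\lambda=\operatorname{arsinh}\circ\operatorname{logit}$.*

*(b) The predictor densities are uniformly Lipschitz and uniformly bounded away from zero, and none of $F'(0)$, $F'(1)$ and $F(x)$, $0<x<1$, is almost surely constant. Here $\lambda=\operatorname{logit}$.*

In both cases $R_n=1/4$, by Theorems 1 and 2. Under Assumption 1, a weak restriction restores the parametric rate. Suppose that $\mathbb P(W\notin[x,1-x])\le\Lambda x$ for all $x\le1/2$, with $\Lambda$ large. This class contains all $(\Lambda/2)$-Lipschitz maps. By Theorem 4, its minimax risk is of order
$$\min\{1,(\log\log\Lambda)^2/n\}\ \text{ in case (a)},\qquad \min\{1,(\log\Lambda)^2/n\}\ \text{ in case (b)}.$$

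### 6.2 Oscillating Predictors

For $0<a<1$ and a random phase $\Phi$, define $\gamma\in\mathcal T$ by
$$\operatorname{logit}\gamma(u)=\operatorname{logit}u+a\sin(\operatorname{logit}u+\Phi).$$
Then $|\gamma(u)-u|\le a/4$. Put $\rho_a=(2\pi)^{-1}\int_0^{2\pi}\sqrt{1+a\cos\omega}\,d\omega<1$.

**Proposition 3.**

*(a) If $Q=\gamma$ and $\Phi$ is uniform on $[0,2\pi)$, then $\rho=\rho_a$. Under Assumption 1, the estimator*
$$\frac2{an}\sum_{i=1}^n\int_0^1\cos(\operatorname{logit}u+\Phi_i)\,dY_i(u)$$
*is unbiased for $\alpha_1$, with variance at most $2/(a^2n)$.*

*(b) Pushing any predictor forward by an independent $\gamma$ with uniform phase gives a predictor with $\rho\le\rho_a$.*

*(c) If $Q=\gamma$ and $\Phi$ is uniform on $\{0,2\pi/3,4\pi/3\}$, then $\rho<1$ for all small $a$.*

A predictor with two values generates a cyclic group, so it has $\rho=1$. Three values are therefore the fewest that allow uniform estimation. Moreover, $\{4(1-\rho_a^2)\}^{-1}\sim2/a^2$ as $a\to0$. Part (a) thus shows that the lower bound on $\sigma^2$ in Theorem 1 is sharp, including its constant.

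## Supplementary Material

### S1 Auxiliary Results and Proof of Proposition 1

Estimators of a weight may be taken to have values in $[0,1]$. By Jensen's inequality, auxiliary randomization can be averaged out without increasing the risk.

**Lemma S1.** *Let $\mathcal N\subset\mathcal M$.*

*(a) $\tilde R_n(\mathcal N)$ is the supremum of $\tilde R_n$ over the finite subsets of $\mathcal N$.*

*(b) Suppose that $\mathcal N$ is convex and contains a pair $t^\circ$ with both entries positive almost everywhere. Then the minimax risk in model (2), over parameters with $(\theta_0',\theta_1')\in\mathcal N$, is at least $\tilde R_n(\mathcal N)$.*

*Proof.* (a) All $P_t$ are dominated by the product of the law of $\xi_1$ and Lebesgue measure. In $L^2$ of the $n$th power of this measure, the $[0,1]$-valued estimators form a weakly compact set. The risk at each $t$ is convex and norm continuous on this set, so its sublevel sets are weakly closed. The finite intersection property gives the claim.

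(b) By (a), it suffices to treat a finite family $t^1,\dots,t^M$. Mixing each member with $t^\circ$ in proportion $\epsilon$ changes all risks by $O(n\epsilon)$, so we may assume that all entries are positive almost everywhere. Each $t^m$ then defines parameters of (2) with $\alpha_2=\dots=\alpha_p=0$. Write $q_m=q_{t^m}$.

Given $\xi_1$ and $\epsilon\in(0,1)$, partition $[0,1]$ into countably many cells according to the integers $\lfloor\epsilon^{-1}\log(q_m/q_1)\rfloor$, $m\le M$. Let $D(U)$ be the cell containing $U$, put $b=\min_mq_m$, and define
$$y=\epsilon b+\Big(1-\epsilon\int b\Big)\frac{q_1\mathbf 1_{D(U)}}{\int_{D(U)}q_1}.$$
This is an almost everywhere positive density, computed from $(\xi_1,U)$ without knowing $m$. On each cell, $q_m/q_1$ varies by a factor of at most $e^\epsilon$. The conditional mean $\bar y_m$ of $y$ given $\xi_1$, under $P_{t^m}$, therefore satisfies $\bar y_m\le(e^\epsilon+\epsilon)q_m$.

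Put $c=(e^\epsilon+2\epsilon)^{-1}$. Let $Y'$ equal $y$ with probability $c$, and equal the positive density $(q_m-c\bar y_m)/(1-c)$ otherwise. Draw the other predictors from their conditional law given $\xi_1$. Then $Y\in\mathcal T$ and $\mathbb E(Y'\mid\boldsymbol\xi)=q_m$, so (2) holds.

A sample from this model is within total variation $n(1-c)$ of the sample that always uses $y$. The latter can be simulated from the mixture experiment. Letting $\epsilon\to0$ proves the claim. ∎

*Proof of Proposition 1.* We have $\mathbb P(U\le u\mid\boldsymbol\xi,Y)=Y(u)$. Hence
$$\mathbb P(U\le u\mid\boldsymbol\xi)=\sum_j\alpha_jT_j\{F_{\xi_j}^{-1}(u)\}=\mathbb P\{F_{\xi_C}(W)\le u\mid\boldsymbol\xi\}.$$
By (3), $(\xi_1,U)\sim P_t$ with $t=(\psi',\theta_1')$ and $\ell(t)=\alpha_1$. This gives $R_n\le\tilde R_n(\mathcal M)$. Lemma S1(b) gives the reverse inequality. ∎

**Lemma S2.** *If $\mathcal N$ is convex, $t\pm d\in\mathcal N$ and $0<\epsilon<1$, then*
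$$\tilde R_n(\mathcal N)\ge\frac{\ell(d)^2}{nI(t,d)/(1-\epsilon)+\pi^2/\epsilon^2}.$$

*Proof.* The family $P_{t+hd}$, $|h|\le\epsilon$, has bounded scores and Fisher information at most $I(t,d)/(1-\epsilon)$. The prior density $\epsilon^{-1}\cos^2\{\pi h/(2\epsilon)\}$ has information $\pi^2/\epsilon^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $h$ is at least the reciprocal of the sum of the prior information and the expected sample information. Finally, $\ell(t+hd)=\ell(t)+h\ell(d)$. ∎

### S2 Proof of Theorem 1

*Part (a).* The pairs $(w_0,0)$ and $(0,w_1)$ have $\ell=0$ and $\ell=1$. By (1), the total variation distance $\tau$ between their $n$-sample laws can be made arbitrarily small. Since $x^2+(1-x)^2\ge1/2$, the average of the two risks of any estimator is at least $(1-\tau)/4$. Lemma S1(b) transfers this bound to model (2).

*Part (b): bounds on $\sigma^2$.* For densities $w_0,w_1$, let $A=\mathbb E\int\sqrt{w_0Lw_1}$. Take $t=(w_0,w_1)/2$ and $d=(-w_0,w_1)/2$. Then $\ell(d)=1/2$ and, by Cauchy–Schwarz,
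$$I(t,d)=1-2\,\mathbb E\int\frac{w_0\,Lw_1}{w_0+Lw_1}\le1-A^2 .$$
With (1), this gives the lower bound on $\sigma^2$.

Now let $t\pm d\in\mathcal M$ be arbitrary with $\ell(d)\neq0$. Put $I=I(t,d)$ and $a_j=\|d_j\|_1$. Since $\int d_0=-\ell(d)$, both $a_0$ and $a_1$ are at least $|\ell(d)|$. The operator $L$ commutes with absolute values, so
$$\big|L|d_1|-|d_0|\big|\le|q_d|. \tag{8}$$
Using Cauchy–Schwarz, (8), the inequality $|x-y|\ge(\sqrt x-\sqrt y)^2$ and (1), we get
$$\sqrt I\ge\mathbb E\|q_d\|_1\ge a_0+a_1-2\rho\sqrt{a_0a_1}\ge2(1-\rho)|\ell(d)|.$$
This is the upper bound on $\sigma^2$.

*Part (b): upper bound on $R_n$.* Fix $t^1,\dots,t^M\in\mathcal M$. Let $\mathcal V$ be the convex set of statistics $V(\xi_1,U)$ that have mean $\ell(t^m)$ and finite variance under each $P_{t^m}$.

Take a probability vector $c$ with positive entries and put $t=\sum_mc_mt^m$. Each $d$ in the span of the $t^m-t$ satisfies $t\pm\epsilon d\in\mathcal M$ for small $\epsilon$. Hence $|\ell(d)|\le\sigma\|q_d/q_t\|_{L^2(P_t)}$. The Riesz theorem gives a centered $V_0$ of norm at most $\sigma$ with $\mathbb E\int V_0q_d=\ell(d)$ on this span. Then $V=V_0+\ell(t)$ belongs to $\mathcal V$, and
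$$\sum_mc_m\operatorname{Var}_{t^m}V\le\operatorname{Var}_tV\le\sigma^2. \tag{9}$$

Consider the vectors $y\in\mathbb R^M$ that dominate $(\operatorname{Var}_{t^m}V)_m$ for some $V\in\mathcal V$. They form a convex, upward closed set. If $(\sigma^2,\dots,\sigma^2)$ were outside its closure, separation would give a probability vector $c$ with $\inf_y\langle c,y\rangle>\sigma^2$. Since $y\ge0$, this would remain true after mixing $c$ slightly with the uniform vector, contradicting (9).

Sample means of elements of $\mathcal V$ therefore give $\tilde R_n(\{t^1,\dots,t^M\})\le\sigma^2/n$. Lemma S1(a) and Proposition 1 give $R_n\le\sigma^2/n$.

*Part (b): lower bounds on $R_n$.* In Lemma S2, let $n\to\infty$ and then $\epsilon\to0$. This gives $\liminf nR_n\ge\sigma^2$.

For the finite-sample bound, we replace a given direction by one along which the weight can move a fixed distance. With $t,d,I,a_j$ as in (8), put
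$$w_j=|d_j|/a_j,\qquad t^*=t/2+(w_0,w_1)/4,\qquad d^*=(-w_0,w_1)/4.$$
Then $t^*\pm d^*\in\mathcal M$, $\ell(d^*)=1/4$ and
$$4a_1q_{d^*}=\big(L|d_1|-|d_0|\big)+(a_0-a_1)w_0 .$$
Integrating (8) gives $|a_0-a_1|\le\sqrt I$. Also, $q_{t^*}\ge q_t/2$ and $q_{t^*}\ge w_0/4$. The triangle inequality now yields
$$4a_1\sqrt{I(t^*,d^*)}\le(\sqrt2+2)\sqrt I,$$
so $16I(t^*,d^*)\le12I/\ell(d)^2$. Lemma S2 with $\epsilon=1/2$ gives $R_n\ge\{24nI/\ell(d)^2+64\pi^2\}^{-1}$. Taking the supremum over $(t,d)$ completes (b).

*Part (c).* The operator $\mathcal B(\phi_0,\phi_1)=(\mathcal K\phi_1,\mathcal K^*\phi_0)$ preserves positivity and has norm $\rho$. Here $\mathcal K^*\phi=\mathbb E\{(\phi\circ F)\sqrt{F'}\}$. Define $(\phi_0,\phi_1)=\sum_{k\ge0}r^{-k}\mathcal B^k(1,1)$. Almost everywhere,
$$1\le\phi_j<\infty,\qquad \mathcal K\phi_1\le r\phi_0,\qquad \mathcal K^*\phi_0\le r\phi_1 .$$

Represent $P_t$ through a latent point of $\{0,1\}\times[0,1]$, independent of $\xi_1$, whose law $\Pi$ has density $t$. The latent point $(0,u)$ produces $U=u$, and $(1,x)$ produces $U=F(x)$. Put
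$$z=\phi_1\{Q(U)\}\sqrt{Q'(U)}\,/\,\phi_0(U).$$
Guess that the latent point is $(1,Q(U))$ with probability $z/(1+z)$, and $(0,U)$ otherwise.

For almost every latent point $(0,u)$, the conditional mean of $z$ is at most $r$. For almost every $(1,x)$, the conditional mean of $1/z$ is at most $r$. By concavity of $z/(1+z)$, the guess is correct with conditional probability at least $1/(1+r)$ in both cases. Its law is therefore
$$\bar\Pi=\Pi(\mathrm{Id}+rM)/(1+r)$$
for a Markov kernel $M$ that depends only on the design and $r$. On the exceptional null set, $M$ may be defined arbitrarily.

Define the Markov kernels $M_0=(1-r^2)\sum_{k\ge0}r^{2k}M^{2k}$ and $M_1=M_0M$. Since $(\mathrm{Id}+rM)(M_0-rM_1)=(1-r^2)\mathrm{Id}$,
$$\Pi=(\bar\Pi M_0-r\,\bar\Pi M_1)/(1-r).$$
Pass the $n$ guesses through $M_0$ and through $M_1$, and substitute the two empirical measures in this formula. Evaluating at $\{1\}\times[0,x]$ gives an unbiased estimator of $\theta_1(x)$.

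By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the uniform error of each empirical measure over these sets exceeds $s$ with probability at most $2e^{-2ns^2}$. Its second moment is thus at most $1/n$. Minkowski's inequality completes the proof. ∎

### S3 Proof of Theorem 2

(a) We have $G_{k+1,l+1}(s)=\log G_{k,l}(e^s)$. If $G_{k,l}'\to c\in(0,\infty)$, then $G_{k,l}(s)/s\to c$. Hence $G_{k+1,l+1}(s)-s\to\log c$ and $G_{k+1,l+1}'\to1$. Repeating the argument shows that, for every $m\ge k+2$,
$$G_{m,m+l-k}(s)-s\to0,\qquad G_{m,m+l-k}'(s)\to1. \tag{10}$$

For $z>0$, let $w_{m,z}$ be the density of $1/\exp_m(z+S)$, with $S$ uniform on $[0,1]$. After the change of variables $u\mapsto\log_{m+l-k}(1/u)$, the densities $Lw_{m,z}$ and $w_{m+l-k,z}$ become those of $G_{m,m+l-k}(z+S)$ and $z+S$. By (10), their $L^1$ distance tends to zero as $z\to\infty$.

Put $w=M^{-1}\sum_{m=1}^Mw_{m,z}$, which is nonrandom. In $Lw-w$, pair the index $m$ with $m+l-k$ for $k+2\le m\le M-l$. This gives
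$$\limsup_{z\to\infty}\|Lw-w\|_1\le2\min\{1,(k+l+1)/M\}.$$
The distances are bounded by $2$. Apply the reverse Fatou lemma and then let $M\to\infty$. It follows that $\mathbb E\|Lw-w\|_1$ can be made arbitrarily small.

(b) Write the values of $F$ as $F^{(1)}\circ h_m$, where the $h_m$ belong to a countable amenable group. By Følner's criterion, there are finite subsets $E$ of the group along which $|h_mE\,\triangle\,E|/|E|\to0$ for every $m$. Let $w_1$ be the average of the push-forwards of the uniform density by the elements of $E$. Let $w_0$ be the push-forward of $w_1$ by $F^{(1)}$. When $F=F^{(1)}\circ h_m$, we have $\|Lw_1-w_0\|_1\le|h_mE\,\triangle\,E|/|E|$. Dominated convergence finishes the proof. ∎

### S4 Proof of Theorem 3

Let $\mathcal G=\sigma(Q_1,\dots,Q_n)$. The ladders are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(Z_i,Z_i^+)$ are independent, and each entry is at most $2K+1$ in absolute value.

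*Conditional means.* By (3) and (4), the $(m,k)$ term of (5) has conditional mean $\theta_1(J_k^m)-\theta_1(J_{k-1}^m)$. The $m$th term of $\hat\Delta$ has conditional mean at least $\alpha_1-\theta_1(J_K^m)$, because $\psi$ is nondecreasing. Hence
$$\mathbb E(\hat\alpha\mid\mathcal G)=\frac1n\sum_m\theta_1(J_K^m)\le\alpha_1\le\mathbb E(\hat\alpha+\hat\Delta\mid\mathcal G). \tag{11}$$

*Second moments.* If $u\in D_k^m$, then $Q_i(u)\notin J_{k-1}^m$ for both units $i$ used at that step. Each unit occupies each of the $2K+1$ ladder positions exactly once. Both $Z_i$ and $Z_i^+$ therefore have the form $\int V\,dY_i$, with
$$|V(u)|\le\sum_{l=1}^{2K+1}\mathbf 1\big\{Q_i(u)\notin J^{\,i-l}_{\lfloor(l-1)/2\rfloor}\big\}.$$
The intervals on the right depend only on units other than $i$. Conditionally on unit $i$, Minkowski's inequality bounds the second moment of $V(u)$ by $4N_K\{Q_i(u)\}^2$. Since $dY_i$ is a probability measure, namely the conditional law of $U$ for that unit, Jensen's inequality gives
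$$\mathbb EZ_i^2\le4\nu_K^2,\qquad \mathbb E(Z_i^+)^2\le4\nu_K^2. \tag{12}$$

Splitting the risk into conditional variance and squared conditional bias, we obtain, whenever $2K+1\le n$,
$$\mathbb E(\hat\alpha-\alpha_1)^2\le4\nu_K^2/n+\mathbb E\{\alpha_1-\theta_1(J_K)\}^2. \tag{13}$$
By (11), the last term is at most $\mathbb E\hat\Delta=\mathbb P(X\notin J_K)$. The intervals $J_k$ increase, so $N_K(x)\ge(K+1)\mathbb P(x\notin J_K)^{1/2}$. The stated choice of $K$ has $K+1\ge\sqrt n/6$. Thus
$$\mathbb E\hat\Delta\le36\nu_K^2/n\le6\nu_K^2/\sqrt n.$$
With (12) and (13), this proves the bounds on risk and length.

*Coverage.* For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Apply this to $z=Z_i/\sqrt n$. Conditional independence and (11) give
$$\mathbb E\Big\{\exp\Big(\sqrt n\,\hat\alpha-\frac1n\sum_iZ_i^2\Big)\,\Big|\,\mathcal G\Big\}\le\prod_i\Big\{1+\frac{\mathbb E(Z_i\mid\mathcal G)}{\sqrt n}\Big\}\le e^{\sqrt n\,\alpha_1}.$$
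By Markov's inequality, the left endpoint of (6) exceeds $\alpha_1$ with probability at most $\delta/2$. The same argument with $z=-Z_i^+/\sqrt n$ handles the right endpoint. ∎

### S5 Proof of Theorem 4

*Upper bound.* By Assumption 2(iii), at each step each end of $\lambda(J_k)$ moves outward by at least $\kappa$ with conditional probability at least $\kappa$. The binomial Chernoff bound gives
$$\mathbb P\big[J_k\not\supset\{x:|\lambda(x)|\le\kappa^2k/2\}\big]\le2e^{-\kappa k/8}. \tag{14}$$
Hence $N_K(x)\lesssim1+\min\{|\lambda(x)|,K\}$. By Proposition 1, we may take $X=Q\{F_{\xi_C}(W)\}$. Assumption 2(i) then gives $|\lambda(X)|\le|\lambda(W)|+2B$, which proves (7).

Write $v=\int_0^{s_n}sH(s)\,ds$. For $n\ge16B^2$,
$$4B\le s_n\le\sqrt n,\qquad v\ge1,\qquad H(s_n)s_n^2\le2v. \tag{15}$$
The stated $K$ satisfies $2K+1\le n$ once $n\ge n_0(B,\kappa)$. By (14) and (15), the last term of (13) is at most $H(s_n)^2+2/n\le4v/n$. By (7),
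$$\nu_K^2\lesssim v+H(s_n)K^2\lesssim v+H(s_n)\log^2n .$$
If $s_n\ge\log n$, the last term is at most $2v$. Otherwise it is at most $n^{-1}\log^4n\lesssim1$. So (13) is at most a constant times $v/n$.

*Lower bound.* Work in the coordinate $\lambda$, where $Lw=(w\circ g_1)g_1'$. Let $\mathcal N$ consist of the $t\in\mathcal M$ for which $t_0+t_1$ has mass at most $H(s)$ outside $[-s,s]$, for every $s$. This set is convex. It contains an everywhere positive pair, because $H>0$ and $H=1$ near zero. Lemma S1(b) thus gives $R_n(H)\ge\tilde R_n(\mathcal N)$.

For $z\ge4B$, define
$$w_z=z^{-1}\mathbf 1_{[0,z]},\qquad b_z(s)=(z/4-|s-z/2|)_+ .$$
Then $\int b_z=z^2/16$ and $b_z\le z^2w_z/4$. The function $b_z$ is $1$-Lipschitz, is supported on $[z/4,3z/4]$ and satisfies $b_z(s)\le|s|$. Assumptions 2(i) and 2(ii) give
$$|Lb_z-b_z|\le|b_z\circ g_1-b_z|+(b_z\circ g_1)|g_1'-1|\le2B^2\,\mathbf 1_{[0,z]}. \tag{16}$$

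Let $\zeta\in[4B,s_n]$ be a random variable with $\mathbb P(\zeta>s)=H(s)$ for $s<s_n$, so that $\mathbb E\zeta^2=2v$. Put
$$w=\mathbb Ew_\zeta,\qquad b=\mathbb Eb_\zeta,\qquad t=(w,w)/2,\qquad d=2s_n^{-2}(-b,b).$$
Then $t\pm d\in\mathcal N$ and $\ell(d)=v/(4s_n^2)$. For $s\ge0$, Cauchy–Schwarz gives $\mathbb P(\zeta\ge s)^2\le w(s)\,\mathbb E(\zeta\mathbf 1\{\zeta\ge s\})$. Using (16) and $q_t\ge w/2$, we get
$$I(t,d)\le32B^4s_n^{-4}\int_0^\infty\mathbb E(\zeta\mathbf 1\{\zeta\ge s\})\,ds=64B^4v\,s_n^{-4}.$$
Lemma S2 with $\epsilon=1/2$ yields
$$R_n(H)\ge\frac{v^2}{2048B^4nv+64\pi^2s_n^4}.$$
By (15), $s_n^4=nH(s_n)s_n^2\le2nv$. The right side is therefore at least a constant times $v/n$. ∎

### S6 Proofs for the Examples

*Proof of Proposition 2.* In both cases $F'(x)=ac\,x^{a-1}\{1+O(x)\}$ near $0$, uniformly, with $a$ and $c$ in a compact subset of $(0,\infty)$. In case (b), $a=1$. The map $G=\operatorname{logit}\circ F\circ\operatorname{logit}^{-1}$ has derivative $x(1-x)F'(x)/[F(x)\{1-F(x)\}]$ at $y=\operatorname{logit}x$. For some fixed $\epsilon>0$, as $y\to-\infty$,
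$$G(y)=ay+\log c+O(e^{\epsilon y}),\qquad G'(y)=a+O(e^{\epsilon y}).$$
Analogous expansions hold at $+\infty$, and $G'$ is uniformly bounded above and away from zero.

In case (b), $g_1^{-1}=G$. In case (a), $g_1^{-1}=\operatorname{arsinh}\circ\,G\circ\sinh$, whose derivative at $s$ is $G'(y)[(1+y^2)/\{1+G(y)^2\}]^{1/2}$ with $y=\sinh s$. In both cases, $(g_1^{-1})'$ is uniformly bounded above and away from zero and tends to $1$ exponentially fast. Moreover, $g_1^{-1}(s)-s$ is uniformly bounded. The same reasoning applies to each predictor, which proves (i) and (ii).

The limit of $g_1^{-1}(s)-s$ at $-\infty$ is $-\log a$ in case (a) and $\log F'(0)$ in case (b). It is nonconstant, as is the limit at $+\infty$. Each $F(x)$ is nonconstant as well; in case (a), this follows from strict monotonicity in the first shape parameter.

Thus $\tilde g_1\circ g_1^{-1}(s)-s$ extends continuously to $[-\infty,\infty]$ and is nonzero with positive probability at each point. Exchanging the two copies reverses its sign. By path continuity, (iii) holds with some $\kappa$ in a neighborhood of each point. Compactness gives a common $\kappa$. ∎

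*Proof of Proposition 3.* A change of coordinate conjugates $\mathcal K$ by a unitary map. We may therefore work on $\mathbb R$ with $g(s)=s+a\sin(s+\Phi)$. Applying Cauchy–Schwarz to $\mathbb E\int\phi_0\,(\phi_1\circ g)\sqrt{g'}$ gives
$$\rho^2\le\sup_s\mathbb E\sqrt{g'(s)}\ \cdot\ \sup_y\mathbb E\sqrt{(g^{-1})'(y)}. \tag{17}$$
The angle $\omega=g^{-1}(y)+\Phi$ solves $\omega+a\sin\omega=y+\Phi$, and $(g^{-1})'(y)=1/(1+a\cos\omega)$.

(a) For a uniform phase, $\omega$ modulo $2\pi$ has density $(1+a\cos\omega)/(2\pi)$. Both factors in (17) then equal $\rho_a$. Testing on indicators of long intervals gives $\rho=\rho_a$.

Under $P_t$, the angle $\operatorname{logit}U+\Phi$ is uniform in the first mixture component and has the law of $\omega$ in the second. Its density is thus $(1+\alpha_1a\cos\omega)/(2\pi)$. The statistic $(2/a)\cos(\operatorname{logit}U+\Phi)$ has mean $\alpha_1$ and second moment $2/a^2$. Averaging over $U$ given the data yields the stated estimator.

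(b) The new quantile function is $\gamma\circ Q$. By independence, its averaged operator is the product of those of $Q$ and $\gamma$. Its norm is at most $\rho_a$.

(c) With $\vartheta=y+\Phi$, we have $\omega=\vartheta-a\sin\vartheta+O(a^2)$. Uniformly in $y$,
$$\sqrt{g'(y)}=1+\tfrac a2\cos\vartheta-\tfrac{a^2}8\cos^2\vartheta+O(a^3),$$
$$\sqrt{(g^{-1})'(y)}=1-\tfrac a2\cos\vartheta-\tfrac{a^2}2\sin^2\vartheta+\tfrac{3a^2}8\cos^2\vartheta+O(a^3).$$
Over the three phases, $\cos\vartheta$ averages to $0$, and $\cos^2\vartheta$ and $\sin^2\vartheta$ average to $1/2$. Both factors in (17) are $1-a^2/16+O(a^3)$, which is less than $1$ for small $a$. ∎
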